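\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Number of Structured Hadamard Stages for Approximating a Uniform Random Rotation on Any Set of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Products of Walsh--Hadamard matrices and random sign diagonals are the usual fast substitute for a uniform random rotation. Zilca and Mendelson showed that, after two such stages, the image of a single input can remain at Wasserstein distance about $0.6358$ from the uniform law. We determine, up to absolute constants, how many stages remove this discrepancy on an arbitrary compact set $K\subset\R^d$ of inputs that share one rotation.

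The answer depends only on the Kolmogorov widths $\delta_n$ of $K$. Put $N_K(\eps)=\sum_n\log_+(\delta_n/\eps)$. On the positive side, in every power-of-two dimension $d\ge8$, a product of $O(N_K(\eps/4))$ stages can be coupled with a uniform rotation so that the largest displacement over $K$ has expectation at most $\eps$. On the negative side, $N_K(2\eps)/2$ stages are necessary, and the same bound applies to any construction with as few random bits. In particular, an $r$-dimensional subspace takes $\Theta(r\log(1/\eps))$ stages, and the whole matrix in operator norm takes $\Theta(d\log(1/\eps))$. We also show that, for two stages and the worst single input, the limiting distance is exactly $\sqrt{2-2/\sqrt\pi}\approx0.9336$.
\end{abstract}

\section{Introduction}

Let $d=2^m$, let $H$ be the Walsh--Hadamard matrix of order $d$, and put $F=d^{-1/2}H$. The $k$-stage structured rotation is
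\[
T_k=FD_k\cdots FD_2\,FD_1,
\]
where the $D_i$ are independent diagonal matrices of independent uniform signs. It uses $kd$ random bits and is applied in time $O(kd\log d)$. For these reasons it often replaces a Haar-distributed matrix $R\in O(d)$ in dimension reduction, hashing and quantization \cite{AC,AILRS,BKMPV}.

Zilca and Mendelson \cite{ZM} compared the laws of $T_2u$ and $Ru$ for one unit vector $u$. They found that single coordinates are close, while the full vectors are not: for $u=e_1$, the Wasserstein-1 distance tends to about $0.6358$. Their result does not say whether other inputs are worse, or how fast further stages reduce the distance. It also does not cover the common situation in which one draw of the matrix is applied to a whole data set.

To treat these questions together, let $K\subset\R^d$ be nonempty and compact, and define
\begin{equation}\label{eq:W}
W_K(T_k,R)=\inf\ \E\sup_{u\in K}\|T_ku-Ru\|_2 ,
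\end{equation}
with the infimum taken over couplings of the two matrices. For $K=\{u\}$ this is the full-vector distance of \cite{ZM}. For $K=S^{d-1}$ it is the Wasserstein distance between the matrices in operator norm. We ask:

\begin{quote}
Given $K$ and $\eps$, what is the least $k\ge1$ with $W_K(T_k,R)\le\eps$?
\end{quote}

\subsection{What is proved}

Call this number $k_K(\eps)$. Let $\delta_n$ be the Kolmogorov $n$-width of $K$, the least $\delta$ such that $K$ lies within distance $\delta$ of an $n$-dimensional linear subspace. Put
\[
N_K(\eps)=\sum_{n=0}^{d-1}\log_+\frac{\delta_n}{\eps}.
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} give an absolute constant $C$ such that, for every power of two $d\ge8$, every $K$ and every $0<\eps\le\delta_0$,
\begin{equation}\label{eq:main}
\tfrac12\,N_K(2\eps)\ \le\ k_K(\eps)\ \le\ C\,N_K(\eps/4).
\end{equation}
For $\eps\le1/4$ this yields the following orders, with no hidden factors of $\log d$.
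\begin{center}
\begin{tabular}{ll}
\toprule
Input set $K$ & Number of stages\\
\midrule
one unit vector & $\Theta(\log(1/\eps))$\\
$r$ orthonormal vectors, or the unit sphere of their span & $\Theta(r\log(1/\eps))$\\
the whole unit sphere & $\Theta(d\log(1/\eps))$\\
ellipsoid with semiaxes $j^{-\alpha}$, $\alpha>0$, when $\eps\ge d^{-\alpha}$ & $\Theta_\alpha(\eps^{-1/\alpha})$\\
\bottomrule
\end{tabular}
\end{center}
Theorem~\ref{thm:two} also settles the worst single input for two stages, which \cite{ZM} leaves open. The constant $0.6358$ can be raised to $\sqrt{2-2/\sqrt\pi}\approx0.9336$, and no further.

\subsection{Why this matters}

A bound on $W_K$ controls every statistic of the rotated data set that is Lipschitz in the largest displacement. An example is the worst quantization error over $K$ for an arbitrary codebook in $\R^d$. Such a statistic involves all coordinates of all inputs, so bounds on marginals do not control it.

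The lower bound in \eqref{eq:main} uses only that $T_k$ takes at most $2^{kd}$ values. Thus, up to constant factors in the bit count and the accuracy, Hadamard stages use randomness as efficiently as any construction, even one designed for the given $K$.

\subsection{Limitations}

We do not compute $C$; it depends on a spectral gap in $SO(8)$ that we quote from the literature. The coupling is shown to exist but is not constructed. The upper bound uses the group structure of the Walsh matrix and is not claimed for other Hadamard matrices. Finally, a particular algorithm may succeed with far fewer stages than \eqref{eq:main} requires.

\section{Related work}

\paragraph{A fixed number of Hadamard stages}
Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy and Vargaftik \cite{BKMPV} prove one-coordinate bounds of the optimal order $d^{-1/2}$ for two stages. They also show that three stages suffice for quantizing blocks of fixed size. Sun and Xu \cite{SX} use three stages to embed general sets, with a target dimension governed by Gaussian width. These results concern a few coordinates or the preservation of norms, and they do not bound \eqref{eq:W}.

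\paragraph{Walks with continuous steps}
Oliveira \cite{Oli} bounds the Wasserstein mixing time of Kac's walk on $SO(d)$, and Pillai, Smith and Vaikuntanathan \cite{PSV} treat its first $r$ columns. Closest in form to our subspace case is the result of Chen, Qin, Song, Yao and Zhao \cite{CQSYZ}: the parallel Kac walk mixes $r$ orthonormal vectors in $O((r+\log d)\log(d/\eps))$ rounds, also in total variation. Sepehri \cite{Sep} places the mixing time of another fast sampler between orders $d/\log d$ and $d$ sweeps, in normalized Frobenius distance. These upper bounds couple nearby states by adjusting continuous angles, which signs do not allow. Our lower bound is a support-counting argument of the kind used in \cite{Oli,Sep}.

\paragraph{Spectral gaps}
Bourgain and Gamburd \cite{BG} and Benoist and de Saxc\'e \cite{BdS} prove spectral gaps for algebraic generators of a fixed compact group. Harrow, Recht and Chuang \cite{HRC} turn such a gap into words of length $O(\log(1/\eps))$, with a constant depending on the dimension. Baer and Haah \cite{BH} obtain a dimension-free gap for random Pauli rotations. Lemma~\ref{lem:gap} below is an analogue for signs. It adapts the comparison with the Casimir operator from this line of work \cite{HLT,BH}, together with Rudin's fourth-moment counting \cite{Rud}. A gap alone gives only $O(rd\log(1/\eps))$ stages for $r$ inputs. Our main new step, Lemma~\ref{lem:expand}, removes the factor $d$.

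\paragraph{Entropy and set growth}
We use the heat-flow method for entropy inequalities of Carlen, Lieb and Loss \cite{CLL} (see also \cite{BCLM}) and the evolving sets of Morris and Peres \cite{MP}.

\section{Setup and preliminaries}

Throughout, $d=2^m\ge8$, logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. Coordinates are indexed by $\Ftwo^m$, so that $F_{xy}=d^{-1/2}(-1)^{x\cdot y}$. Haar probability measure on $O(d)$ is $\sigma$.

Let $\D=\D_d$ be the group of sign diagonals, and let $\Dh=F\D F$. The matrix $F$ diagonalizes the translations $e_x\mapsto e_{x+a}$. Hence $\Dh$ consists exactly of the orthogonal matrices whose $(x,y)$ entry depends only on $x+y$. Each of them is a symmetric involution.

For a subspace $M\subset\R^d$, let $SO(M^\perp)$ be the group of matrices in $SO(d)$ that fix $M$ pointwise. A function or subset of $O(d)$ is \emph{$M$-measurable} if it is Borel and invariant under right multiplication by $SO(M^\perp)$. It then depends on $X$ only through $X|_M$ and $\det X$. All other invariances refer to left multiplication.

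\subsection{Averaging operators and blocks}

For a closed subgroup $G\subset O(d)$, let $P_G$ be the average over $G$ in a unitary representation. It is the orthogonal projection onto the $G$-fixed vectors. On functions, $P_Gf(X)=\int_Gf(gX)\,dg$. We write $P=P_\D$.

Let $V\subset\Ftwo^m$ be a subspace with $b$ elements. Its cosets are called \emph{blocks}. For a set $S$ of blocks, put $G_{V,S}=\prod_{B\in S}O(\R^B)$, acting as the identity on the other blocks. When $S$ contains every block we write $G_V$.

Call $q\in\Dh_b$ \emph{$\lambda$-mixing} if
\[
\|P_{q\D_bq}P_{\D_b}-P_{O(b)}\|\le\lambda
\]
in every unitary representation of $O(b)$. Identify $V$ linearly with the index set of $q$, and each block with $V$ by a translation. The matrix $q^V$ that acts as $q$ on every block then belongs to $\Dh$. Put $P'=P_{q^V\D q^V}$. For an integer $J\ge1$ and $\rho=\lambda^{2J}$, we have the operator inequality
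\begin{equation}\label{eq:tensor}
(PP'P)^J\ \le\ Q_V:=\prod_B\bigl(\rho I+(1-\rho)P_{O(\R^B)}\bigr)=\E_{S\sim\nu}P_{G_{V,S}},
\end{equation}
where $\nu$ omits each block independently with probability $\rho$. Indeed, $PP'P$ is a product of commuting positive operators, one for each block. The factor for $B$ is the identity on the range of $P_{O(\R^B)}$ and has norm at most $\lambda^2$ on the orthogonal complement.

\subsection{Gradients and heat flow}

On antisymmetric matrices use $\ip{\Omega}{\Theta}=\sum_{x<y}\Omega_{xy}\Theta_{xy}$, for any fixed ordering of the indices, with norm $|\cdot|$. Define gradients on $O(d)$ by $\ip{\nabla f(X)}{\Theta}=\frac{d}{ds}f(e^{s\Theta}X)|_{s=0}$. The gradient of a $G$-invariant function is orthogonal to the Lie algebra of $G$.

Let $Y$ be a $d\times r$ matrix with orthonormal columns. Call $\Omega$ \emph{horizontal at $Y$} if $\ip{\Omega}{\Theta}=0$ whenever $\Theta Y=0$. In a basis beginning with the columns of $Y$, this says that the lower right $(d-r)\times(d-r)$ corner of $\Omega$ vanishes. Therefore
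\begin{equation}\label{eq:horizontal}
|\ip{\Omega}{\Theta}|\le|\Omega|\,\|\Theta Y\|_{\HS}\qquad\text{for all antisymmetric }\Theta .
\end{equation}
If the columns of $U$ are an orthonormal basis of $M$, then the gradient at $X$ of an $M$-measurable function is horizontal at $XU$.

Write $f_t$ for the heat evolution of a probability density $f$ on $O(d)$. It commutes with left and right translations. For $t>0$, on each of the two components of $O(d)$, $f_t$ is smooth and either positive or identically zero. Put $\KL(f\|g)=\int f\log(f/g)\,d\sigma$. When this is finite,
\begin{equation}\label{eq:heat}
\int_0^\infty\!\!\int|\nabla\log f_t-\nabla\log g_t|^2f_t\,d\sigma\,dt\le\KL(f\|g).
\end{equation}
To see this, integrate by parts: the inner integral is $-\frac{d}{dt}\KL(f_t\|g_t)$, and $0\le\KL(f_t\|g_t)\le\KL(f\|g)$. Equality holds if $g=1$ and $f$ is bounded with mass $1/2$ on each component, since then $f_t\to1$.

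\subsection{Results used without proof}

\begin{itemize}
\item[(A)] If a finite symmetric set of rational matrices generates a dense subgroup of $SO(8)$, then its averaging operator has norm less than one on the mean-zero functions in $L^2(SO(8))$ \cite[Theorem~1.2]{BdS}.
\item[(B)] If $n\ge3$ and $\phi$ is $1$-Lipschitz on $SO(n)$ in the Hilbert--Schmidt norm, with Haar mean zero, then $\E e^{t\phi}\le e^{Ct^2/n}$ for all real $t$ \cite[Chapter~5]{Mec}.
\item[(C)] A polynomial $p$ of degree at most two in independent uniform signs satisfies $\|p\|_4\le3\|p\|_2$ (Bonami's lemma, \cite[Chapter~9]{OD}).
\item[(D)] Independent uniform signs $s_i$ satisfy $\E|\sum_ia_is_i|\ge\|a\|_2/\sqrt2$ \cite{Sza}.
\end{itemize}

\section{Positive result: approximation on every input set}

\begin{theorem}[Sufficient number of stages]\label{thm:upper}
There is an absolute constant $C$ such that, for every $d=2^m\ge8$, every nonempty compact $K\subset\R^d$, every $\eps>0$ and every $k\ge1$,
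\[
k\ge C\,N_K(\eps/4)\quad\Longrightarrow\quad W_K(T_k,R)\le\eps .
\]
\end{theorem}

\subsection{Interpretation}

Specifying the image of a direction of length $\delta_n$ to accuracy $\eps$ takes about $d\log(\delta_n/\eps)$ nats. A stage supplies $d\log2$ nats. The theorem says that a fixed fraction of this supply reaches the directions that matter for $K$.

\subsection{Proof roadmap}

\noindent\textbf{Step 1: pass from signs to continuous rotations.}
After any stage, the law of the matrix is exactly $\Dh$-invariant. If the next sign diagonal changes it little, then so do the conjugates $h\D h$ with $h\in\Dh$. Two of these conjugates already generate a dense set of rotations in every block of size eight.

\begin{lemma}\label{lem:eight}
The matrix $I_8-\frac14\one\one^\top\in\Dh_8$ is $\lambda_8$-mixing for some $\lambda_8<1$.
\end{lemma}

\begin{lemma}[Spectral gap]\label{lem:gap}
There is an absolute $\lambda\in(0,1)$ such that $\|P_\D P_{\Dh}-P_{O(d)}\|\le\lambda$ in every unitary representation of $O(d)$. Moreover, $\Dh_b$ contains a $\lambda$-mixing matrix for $b=8$ and for every $b=4^j\ge16$.
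\end{lemma}

\noindent\textbf{Step 2: show that small sets grow by an exponential factor.}
Fix a subspace $M$ of dimension $r\ge1$. Call $A\subset O(d)$ \emph{admissible} if it is $M$-measurable and $\Dh$-invariant, with $\sigma(A)>0$. Put $\ell(A)=\log(1/\sigma(A))$. A set that grows slowly is nearly invariant under rotations of most blocks, where the exceptional blocks may depend on the point. The next lemma tolerates this dependence.

\begin{lemma}[Random blocks]\label{lem:blocks}
Let $\kappa=1/5000$, and let $b$ be a power of two with $8\le b\le\min(d,8\sqrt r)$. Let $(h,V)$ be uniform among pairs with $h\in\Dh$ and $|V|=b$. Let $S$ be a random set of blocks of $V$, depending arbitrarily on $(h,V)$, with $\E|S|\ge(1-\kappa)d/b$. Let a fixed $\Omega$ and a random $\widetilde\Omega$ be horizontal at a fixed $d\times r$ matrix $Y$ with orthonormal columns. If $\widetilde\Omega$ is orthogonal to the Lie algebra of $hG_{V,S}h$, then
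\[
\E|\Omega-\widetilde\Omega|^2\ge c\,\frac br\,|\Omega|^2 .
\]
\end{lemma}

Combining this with heat flow and optimizing $b$ gives the growth rate
\[
\psi(\ell)=\min\Bigl\{d,\ \sqrt{\ell d/r},\ \ell/\sqrt r\Bigr\}.
\]

\begin{lemma}[Expansion]\label{lem:expand}
There are absolute constants $c_0,C_0>0$ with the following property. Let $A$ be admissible and $\Delta\ge1$. If $P\one_A\ge e^{-\Delta}$ on all but a fraction $c_0$ of $A$, then $\psi(\ell(A))\le C_0\Delta$.
\end{lemma}

\noindent\textbf{Step 3: iterate.}
We follow level sets through the stages. The square root in $\psi$ is what avoids a logarithmic loss, because $\int_d^{rd}d\ell/\psi(\ell)\le2r$.

\begin{lemma}[Mixing]\label{lem:mix}
Let $\dim M\le r$, where $1\le r\le d$. Let $\phi$ be $M$-measurable, with $|\phi|\le1$ and $\int e^{t\phi}d\sigma\le e^{t^2/d}$ for all real $t$. Let $Z\in O(d)$ be independent of $T_k$, with density at most $e^{\ell_0}$. Then, for $k\ge1$,
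\[
|\E\phi(T_kZ)|\le C\exp\Bigl(\frac{\ell_0/d-ck}{r}\Bigr).
\]
\end{lemma}

\noindent\textbf{Step 4: decompose the input set.}
We approximate $K$ by nested subspaces of doubling dimension and apply Lemma~\ref{lem:mix} to each of them.

\smallskip
Lemmas~\ref{lem:eight} and~\ref{lem:blocks} are proved in Appendix~\ref{app}. The other proofs follow here.

\subsection{Proof of the spectral gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Take a nontrivial irreducible representation $\pi$ and a unit vector $v$ fixed by $\Dh$. For the first claim it suffices to bound $\theta=\|v-Pv\|$ below by an absolute constant.

Let $|V|=8$, and define $P'$ from the matrix $q$ of Lemma~\ref{lem:eight}. Since $q^V$ fixes $v$, we have $\|v-P'v\|=\theta$. Hence
\[
1-\|P'Pv\|^2=\|v-Pv\|^2+\|(I-P')Pv\|^2\le5\theta^2 .
\]
By \eqref{eq:tensor} with $J=1$, $PP'P\le\lambda_8^2I+(1-\lambda_8^2)P_{G_V}$. Thus $\|v-P_{G_V}v\|\le C\theta$. As $v$ is fixed by $\Dh$,
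\begin{equation}\label{eq:near}
\|v-P_{hG_Vh}v\|\le C\theta\qquad\text{for all }h\in\Dh\text{ and }|V|=8 .
\end{equation}

Choose $a\in\Ftwo^m$ and signs $s_x,g_x$ for $x\in\Ftwo^m$, all independent and uniform. For a pair $e=\{x<y\}$ put
\[
\alpha_e=\tfrac12\bigl((-1)^{a\cdot x}-(-1)^{a\cdot y}\bigr),\qquad
\chi_e=s_xs_yg_{x+y},\qquad
\Theta_e=F(e_xe_y^\top-e_ye_x^\top)F .
\]
Let $\Theta=\sum_e\alpha_e\chi_e\Theta_e$ and $h=F\,\mathrm{diag}(s)F$. Then $h\Theta h$ is half the commutator of $F\,\mathrm{diag}((-1)^{a\cdot x})F$ and $F(g_{x+y})_{x,y}F$. The first matrix is translation by $a$, and the second is diagonal. So $h\Theta h$ is supported on the entries $(x,x+a)$, and $\Theta$ lies in the Lie algebra of $hG_Vh$ for any $V\ni a$. Therefore $L=d\pi(\Theta)$ annihilates $P_{hG_Vh}v$, and \eqref{eq:near} gives
\begin{equation}\label{eq:L}
\|Lv\|^2=-\ip{L^2v}{v-P_{hG_Vh}v}\le C\theta\,\|L^2v\| .
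\end{equation}

Put $L_e=d\pi(\Theta_e)$. By Schur's lemma the Casimir operator $-\sum_eL_e^2$ is a scalar $\Lambda$, so $\sum_e\|L_ew\|^2=\Lambda\|w\|^2$ for all $w$. If $\Lambda$ were zero, $v$ would be fixed by $SO(d)$ and by a reflection in $\Dh$, and $\pi$ would be trivial. Hence $\Lambda>0$. The $\chi_e$ are orthonormal and $\E\alpha_e^2=1/2$, so $\E\|Lv\|^2=\Lambda/2$.

For $e\ne f$ the monomial $\chi_e\chi_f$ is nonconstant, and it arises from at most six ordered pairs $(e,f)$. Indeed, its $s$-part determines the symmetric difference of $e$ and $f$. If this has four points, there are six ordered splittings. If it is $\{x,y\}$, the two pairs are $\{x,z\}$ and $\{y,z\}$, and the factor $g_{x+z}g_{y+z}$ leaves two choices of $z$. Since $0\le-\sum_e\alpha_e^2L_e^2\le\Lambda I$, orthogonality of distinct monomials gives
\[
\E\|L^2v\|^2\le\Lambda^2+6\sum_{e,f}\|L_eL_fv\|^2=7\Lambda^2 .
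\]
Taking expectations in \eqref{eq:L} yields $\Lambda/2\le C\theta\sqrt7\Lambda$. This proves the first claim, and we may take $\lambda\ge\lambda_8$.

For $b=4^j\ge16$, let $Q(x)=x_1x_2+\dots+x_{2j-1}x_{2j}$ and $q_{xy}=b^{-1/2}(-1)^{Q(x+y)}$. Expanding $Q(x+y)$ shows that $q=DF_b\Pi D$, where $D=\mathrm{diag}((-1)^{Q(x)})$ and $\Pi$ is a permutation matrix. So $q$ is orthogonal and belongs to $\Dh_b$. Conjugation by $D$ carries the pair $(\D_b,\Dh_b)$ to $(\D_b,q\D_bq)$. The first claim, in dimension $b$, now shows that $q$ is $\lambda$-mixing.
\end{proof}

\subsection{Proof of the expansion bound}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Write $a=\sigma(A)=e^{-\ell}$; we may assume $\ell>0$. Fix an absolute integer $J$ with $\rho=\lambda^{2J}\le\kappa/4$, and set
\[
c_0=\kappa/16,\qquad\eta=2c_0e^{-\Delta},\qquad\tau=\eta^{4J}.
\]
Then $\log(8/\tau)\le C\Delta$. Let $b\le\min(d,8\sqrt r)$ be one of the block sizes in Lemma~\ref{lem:gap}. We will show that
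\begin{equation}\label{eq:dichotomy}
\min\{d/b,\ \ell b/r\}\le C\Delta .
\end{equation}
This implies the lemma. Indeed, put $\beta=\min\{\sqrt r,\max\{1,\sqrt{rd/\ell}\}\}$, so that $\min\{d/\beta,\ell\beta/r\}=\psi(\ell)$. The largest available $b\le\min(d,8\beta)$ satisfies $\beta/4\le b\le8\beta$.

\paragraph{Returning to $A$ under block rotations}
We first show that, for each $V$ of size $b$,
\begin{equation}\label{eq:return}
\sigma\{X\in A:Q_V\one_A(X)<\tau\}\le4c_0a .
\end{equation}
The set $Y=\{P\one_A\ge e^{-\Delta}\}$ is $\D$-invariant, has measure at most $e^\Delta a$, and misses at most a fraction $c_0$ of $A$. Since $q^VA=A$, the set $Y'=q^VY$ has the same properties for the group $q^V\D q^V$. If \eqref{eq:return} fails, then
\[
A_0=\{X\in A\cap Y\cap Y':Q_V\one_A(X)<\tau\}
\]
has measure $a_0>2c_0a$. Put $p=P\one_{A_0}$ and $p'=P'\one_{A_0}$. Then $\int_{A_0}p^{-1}d\sigma=\sigma(p>0)\le e^\Delta a$, and likewise for $p'$. H\"older's inequality gives
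\[
\ip{P'P\one_{A_0}}{\one_{A_0}}\ge\int_{A_0}pp'\,d\sigma\ge\frac{a_0^3}{(e^\Delta a)^2}\ge\eta^2a_0 .
\]
Hence $\ip{PP'P\one_{A_0}}{\one_{A_0}}\ge\eta^4a_0$. Jensen's inequality for the spectral measure of $PP'P$, followed by \eqref{eq:tensor}, gives $\ip{Q_V\one_{A_0}}{\one_{A_0}}\ge\tau a_0$. This contradicts $Q_V\one_{A_0}\le Q_V\one_A<\tau$ on $A_0$, and proves \eqref{eq:return}.

\paragraph{Choosing the blocks}
By the Chernoff bound, $\nu$ omits more than $2\rho d/b$ blocks with probability at most $e^{-\rho d/(3b)}$. If this number exceeds $\tau/4$, then $d/b\le C\Delta$ and \eqref{eq:dichotomy} holds. Assume that it does not.

For $\xi=(h,V,S)$ put $G_\xi=hG_{V,S}h$. As $hA=A$, we have $P_{G_\xi}\one_A(X)=P_{G_{V,S}}\one_A(hX)$. Call $(h,V)$ \emph{bad for $X$} if $Q_V\one_A(hX)<\tau$. If it is not bad, the event
\begin{equation}\label{eq:allowed}
|S|\ge(1-2\rho)d/b\qquad\text{and}\qquad P_{G_\xi}\one_A(X)\ge\tau/2
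\end{equation}
has $\nu$-probability at least $\tau-\tau/4-\tau/2=\tau/4$.

Let $A_1$ be the set of $X\in A$ for which at most a fraction $8c_0$ of the pairs are bad. By \eqref{eq:return} and Markov's inequality, $\sigma(A_1)\ge a/2$. The set $A_1$ is admissible. In particular it has equal mass in the two components of $O(d)$, because $\Dh$ contains a reflection.

Draw $X$ uniformly from $A_1$, and draw $(h,V)$ uniformly and independently. If the pair is bad for $X$, set $S=\emptyset$. Otherwise draw $S$ from $\nu$ conditioned on \eqref{eq:allowed}. Write $\Xi=(h,V,S)$. Then
\begin{equation}\label{eq:conditional}
\text{given $X$, the pair $(h,V)$ is uniform and }\E[\,|S|\mid X]\ge(1-\kappa)d/b .
\end{equation}

\paragraph{Two entropy estimates}
Let $f$ be the density of $X$, let $f^\xi$ be its density given $\Xi=\xi$, and put $g^\xi=P_{G_\xi}f^\xi$. All three are bounded and $M$-measurable, and $\ell\le\KL(f\|1)\le\ell+\log2$.

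Given $X$, the law of $\Xi$ is at most $8/\tau$ times a fixed law, namely the one with $(h,V)$ uniform and $S$ drawn from an equal mixture of $\nu$ and the point mass at $\emptyset$. The mutual information of $X$ and $\Xi$ therefore satisfies
\begin{equation}\label{eq:info}
\E\,\KL(f^\Xi\|f)\le\log(8/\tau)\le C\Delta .
\end{equation}
Both $f^\xi$ and $g^\xi$ vanish outside the $G_\xi$-invariant set $\{P_{G_\xi}\one_A\ge\tau/2\}$; this also holds when $S=\emptyset$. That set has measure at most $2a/\tau$, so $\KL(g^\xi\|1)\ge\ell-\log(2/\tau)$. Since $\log g^\xi$ is $G_\xi$-invariant,
\begin{equation}\label{eq:loss}
\E\,\KL(f^\Xi\|g^\Xi)=\KL(f\|1)+\E\,\KL(f^\Xi\|f)-\E\,\KL(g^\Xi\|1)\le C\Delta .
\end{equation}

\paragraph{Heat flow}
Obtain $X_t$ from $X$ by the heat kernel, independently of $\Xi$ given $X$. The law of $\Xi$ given $X_t$ is a mixture of its laws given $X$. So \eqref{eq:conditional} also holds with $X_t$ in place of $X$. Conditionally on $X_t$, apply Lemma~\ref{lem:blocks} to $\Omega=\nabla\log f_t(X_t)$ and $\widetilde\Omega=\nabla\log g_t^\Xi(X_t)$. With all gradients evaluated at $X_t$, this gives
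\[
c\,\frac br\,\E|\nabla\log f_t|^2\le2\,\E|\nabla\log f^\Xi_t-\nabla\log f_t|^2+2\,\E|\nabla\log f^\Xi_t-\nabla\log g^\Xi_t|^2 .
\]
Integrate over $t>0$. By the equality case of \eqref{eq:heat}, the left side becomes $c(b/r)\KL(f\|1)\ge c\ell b/r$. Given $\Xi=\xi$, the density of $X_t$ is $f^\xi_t$. So \eqref{eq:heat}, \eqref{eq:info} and \eqref{eq:loss} bound the right side by $C\Delta$. This proves \eqref{eq:dichotomy}.
\end{proof}

\subsection{Proof of the mixing bound}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Enlarge $M$ so that $\dim M=r$. Let $X$ be uniform on an admissible set $A$, with $a=\sigma(A)=e^{-\ell}$. Put
\[
p=P\one_A,\qquad A_t=F\{p>t\},\qquad w(t)=\sigma(A_t)/a\qquad(0\le t\le1).
\]
Then $w$ is a probability density, and $A_t$ is admissible whenever $w(t)>0$. Draw $t$ with density $w$ and put $A'=A_t$. Since $p=\int_0^1\one_{\{p>t\}}dt$, a uniform point of $A'$ has the law of $FD_1X$. The increment $\zeta=\ell(A')-\ell=-\log w(t)$ satisfies $\E e^\zeta\le1$.

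\paragraph{Growth in one stage}
We claim that there is an absolute $c_1\in(0,1)$ such that, for $\ell\ge1$,
\begin{equation}\label{eq:drop}
\Prob\bigl(\zeta\le-c_1\max\{1,\psi(\ell)\}\bigr)\ge c_1 .
\end{equation}
Suppose first that $\Delta=\psi(\ell)/(2C_0)$ is at least $2\log(2/c_0)$. Lemma~\ref{lem:expand} then gives
\[
\int_0^{e^{-\Delta}}w(t)\,dt\ge\frac1a\int_{\{p<e^{-\Delta}\}}p\,d\sigma=\frac{\sigma(A\cap\{p<e^{-\Delta}\})}{a}\ge c_0 .
\]
Values of $t$ with $w(t)<c_0e^\Delta/2$ contribute at most $c_0/2$ to the left side. Hence $\zeta\le-\Delta/2$ with probability at least $c_0/2$.

Otherwise $\psi(\ell)\le C$. Put $\gamma=(1-\lambda^2)/2$. Lemma~\ref{lem:gap} and $a\le1/2$ give
\[
2\int_0^1t\,w(t)\,dt=\frac{\|p\|_2^2}{a}\le a+\lambda^2(1-a)\le1-\gamma .
\]
Thus $\int(w-1)_+=\int(1-w)_+\ge\int t(1-w)\ge\gamma/2$. It follows that $w(t)\ge1+\gamma/4$ with probability at least $\gamma/4$. This proves \eqref{eq:drop}.

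\paragraph{A potential function}
Put $n=rd$ and
\[
\Psi(\ell)=\min\{1,\sqrt{\ell/d}\}+\sqrt{\ell/n}+e^{\ell/n}-1\ \le\ 2e^{\ell/n}.
\]
Let $\Psi'$ be its right derivative. The bounds
\[
\begin{array}{lll}
\ell<d:&\psi\Psi'\ge\sqrt{\ell/d}\,/(2\sqrt r),&\Psi\le4\sqrt{\ell/d},\\[2pt]
d\le\ell\le n:&\psi\Psi'\ge1/(2r),&\Psi\le4,\\[2pt]
\ell>n:&\psi\Psi'\ge e^{\ell/n}/r,&\Psi\le2e^{\ell/n}
\end{array}
\]
show that $\psi\Psi'\ge\Psi/(8r)$. Since $e^{-\ell/n}\Psi'(\ell)$ is nonincreasing,
\[
\Psi(\ell+\zeta)-\Psi(\ell)\le\Psi'(\ell)\,n(e^{\zeta/n}-1)=\Psi'(\ell)\bigl(e^\zeta-1-g(\zeta)\bigr),
\]
where $g(z)=\int_0^z(e^y-e^{y/n})\,dy\ge0$. If $c_1\le s\le n$ and $z\le-s$, then $g(z)\ge\frac{s}{2e}(1-e^{-s/4})\ge cs$. So \eqref{eq:drop} gives $\E g(\zeta)\ge c\psi(\ell)$. Together with $\E e^\zeta\le1$, this yields
\begin{equation}\label{eq:drift}
\E\Psi(\ell(A'))\le\theta\,\Psi(\ell)\quad\text{for }\ell\ge1,\qquad\theta=1-c/r .
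\end{equation}
We decrease $c$ so that $\theta\ge\max\{\lambda,1/2\}$.

\paragraph{Iteration}
With $T_0=I$, we claim that for all $k\ge0$ and all admissible $A$,
\begin{equation}\label{eq:induction}
|\E\phi(T_kX)|\le2\theta^k\Psi(\ell(A)).
\end{equation}
For $k=0$, Jensen's inequality gives $t\,\E\phi(X)\le\ell+t^2/d$ for all $t$. Hence $|\E\phi(X)|\le\min\{1,2\sqrt{\ell/d}\}$.

Next let $\ell\le1$. The hypothesis on $\phi$ implies $\int\phi\,d\sigma=0$ and $\|\phi\|_2^2\le2/d$. By Lemma~\ref{lem:gap}, each stage maps a $\Dh$-invariant density $f$ to another one and multiplies $\|f-1\|_2$ by at most $\lambda$. Therefore
\[
|\E\phi(T_kX)|\le\sqrt{2/d}\;\lambda^k\sqrt{e^\ell-1}\le2\lambda^k\sqrt{\ell/d}.
\]
For $\ell>1$ and $k\ge1$, apply the claim for $k-1$ to $A'$ and use \eqref{eq:drift}. This proves \eqref{eq:induction} by induction.

Finally, multiply $Z$ on the right by an independent uniform element of $SO(M^\perp)$. This leaves $\E\phi(T_kZ)$ unchanged. Now $FD_1Z$ has an $M$-measurable, $\Dh$-invariant density $f\le e^{\ell_0}$. Its law is that of a uniform point in the admissible set $A=\{f>t\}$, where $t$ has density $\sigma(f>t)$. We have $\E e^{\ell(A)}\le e^{\ell_0}$, so $\E\Psi(\ell(A))\le2e^{\ell_0/n}$ by Jensen's inequality. Applying \eqref{eq:induction} to the remaining $k-1$ stages proves the lemma.
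\end{proof}

\subsection{Proof of the positive theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eta=\eps/3$, and let $n_*$ be the number of indices $n$ with $\delta_n>\eta$. If $n_*=0$, then $W_K\le2\delta_0\le\eps$. Otherwise choose an $n_*$-dimensional subspace $M$ within distance $\eta$ of every point of $K$, and let $K'$ be the projection of $K$ onto $M$. Then $W_K\le W_{K'}+2\eta$, so it suffices to prove $W_{K'}\le\eta$.

\paragraph{Nested subspaces}
Let $s=\max\{1,\lceil\log_2n_*\rceil\}$, and put $M_0=\{0\}$ and $M_s=M$. For $0<i<s$, take optimal subspaces for $K$ of dimensions $1,2,4,\dots,2^{i-1}$, and let $M_i$ be the sum of their projections onto $M$. For $1\le i\le s$ we then have $\dim M_i\le2^i\le d$ and $\dim M_{i-1}<d/2$. Every point of $K'$ is within
\[
w_i:=\delta_{\lfloor2^{i-2}\rfloor}>\eta
\]
of $M_{i-1}$. Set
\[
\eta_i=\frac{2^{i-s-2}\eta}{w_i},\qquad\Sigma=\sum_{i=1}^s2^i\log\frac5{\eta_i}.
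\]
Then $\eta_i\le1$ and $\sum_iw_i\eta_i\le\eta/2$. The numbers $a_n=\log(4\delta_n/\eps)$, $n<n_*$, are nonincreasing and at least $\log(4/3)$. Grouping them in dyadic ranges and using $2^s\le2n_*$ gives
\[
\Sigma\le\sum_{i=1}^s2^i(s-i)+C\sum_{i=1}^s2^ia_{\lfloor2^{i-2}\rfloor}\le C\sum_{n<n_*}a_n\le C\,N_K(\eps/4).
\]

\paragraph{Smoothing}
Let $Z$ be independent of $T_k$ and uniform on
\[
\mathcal B=\{X\in O(d):\|(X-I)|_{M_i}\|_\op\le\eta_i\text{ for }1\le i\le s\}.
\]
The restrictions $X|_{M_i}$ lie in the unit ball of a normed space of dimension at most $2^id$. That ball is covered by at most $(5/\eta_i)^{2^id}$ balls of radius $\eta_i/2$. Intersecting these covers splits $O(d)$ into at most $e^{d\Sigma}$ cells. Each cell, multiplied on the left by the inverse of one of its elements, lies in $\mathcal B$. Hence $\sigma(\mathcal B)\ge e^{-d\Sigma}$. Splitting $u\in K'$ into its components in the spaces $M_i\cap M_{i-1}^\perp$ gives
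\begin{equation}\label{eq:smooth}
\|Zu-u\|_2\le\sum_iw_i\eta_i\le\eta/2 .
\end{equation}

\paragraph{Decomposing a test function}
By Kantorovich--Rubinstein duality \cite{Vil}, it suffices to show that $|\E\phi(T_k)-\int\phi\,d\sigma|\le\eta$ whenever
\[
|\phi(X)-\phi(X')|\le\sup_{u\in K'}\|Xu-X'u\|_2\qquad\text{for all }X,X'\in O(d).
\]
Put $\phi_i(X)=\int_{SO(M_i^\perp)}\phi(Xg)\,dg$. Then $\phi_s=\phi$, and $\phi_0$ depends only on the determinant. Since $\det(T_kZ)$ is a uniform sign, $\E\phi_0(T_kZ)=\int\phi\,d\sigma$.

For fixed $X$, the function $g\mapsto\phi(Xg)$ on $SO(M_{i-1}^\perp)$ has mean $\phi_{i-1}(X)$. It is $w_i$-Lipschitz in the operator norm, hence also in the Hilbert--Schmidt norm. By (B),
\[
|\phi-\phi_{i-1}|\le2w_i,\qquad\int e^{t(\phi-\phi_{i-1})}d\sigma\le e^{Ct^2w_i^2/d}.
\]
Averaging over $SO(M_i^\perp)$ and using Jensen's inequality gives the same bounds for $\phi_i-\phi_{i-1}$. So Lemma~\ref{lem:mix} applies to $(\phi_i-\phi_{i-1})/(Cw_i)$, with $r=2^i$ and $\ell_0=d\Sigma$. It gives
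\[
|\E(\phi_i-\phi_{i-1})(T_kZ)|\le Cw_i\exp\bigl((\Sigma-ck)/2^i\bigr).
\]
Since $\Sigma\ge2^i\log(5/\eta_i)$, the right side is at most $w_i\eta_i$ once $k$ exceeds a suitable absolute multiple of $\Sigma$. These errors sum to at most $\eta/2$. By \eqref{eq:smooth}, replacing $T_kZ$ by $T_k$ costs at most another $\eta/2$.
\end{proof}

\section{Negative results: how far the approximation can go}

\subsection{A matching lower bound for every input set}

\begin{theorem}[Necessary number of stages]\label{thm:lower}
Let $d\ge8$ and $k\ge1$, and let $T$ be any random orthogonal matrix with at most $2^{kd}$ values. If $W_K(T,R)\le\eps$, then $k\ge\frac12N_K(2\eps)$.
\end{theorem}

\begin{proof}
A Euclidean ball of radius $t$ covers at most a fraction $(t/s)^j$ of a $j$-dimensional sphere of radius $s>t$. This is trivial for $j=0$. For $j\ge1$, the intersection lies in a cap of angular radius $\theta=\arcsin(t/s)$, and the substitution $\sin x=\sin\theta\sin y$ gives
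\[
\int_0^\theta\sin^{j-1}x\,dx\le\sin^j\theta\int_0^{\pi/2}\sin^{j-1}y\,dy .
\]

For each $n$ with $\delta_n>2\eps$, choose $u_n\in K$ at distance at least $\delta_n$ from the span of $u_0,\dots,u_{n-1}$. Given $Ru_0,\dots,Ru_{n-1}$, the vector $Ru_n$ is uniform on a sphere of dimension $d-n-1$ and radius at least $\delta_n$. So, for every fixed matrix $X$,
\[
\Prob\Bigl(\sup_{u\in K}\|Ru-Xu\|_2\le2\eps\Bigr)
\le\exp\Bigl(-\sum_{n=0}^{d-1}(d-n-1)\log_+\frac{\delta_n}{2\eps}\Bigr)
\le e^{-(d-1)N_K(2\eps)/2}.
\]
The last step is Chebyshev's sum inequality for two nonincreasing sequences. By Markov's inequality, with probability at least $1/2$ this event occurs for some value $X$ of $T$. A union bound gives $(kd+1)\log2\ge(d-1)N_K(2\eps)/2$. Since $kd+1\le9kd/8$ and $d-1\ge7d/8$, we obtain $k\ge\frac{7}{18\log2}N_K(2\eps)\ge\frac12N_K(2\eps)$.
\end{proof}

\subsection{The worst single input for two stages}

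\begin{theorem}[Sharp two-stage constant]\label{thm:two}
For every $d=2^m$ and every unit vector $u$,
\[
W_1(T_2u,Ru)\le\sqrt{2-2/\sqrt\pi}.
\]
For $u=(e_x+e_y)/\sqrt2$ with $x\ne y$, the left side tends to this value as $d\to\infty$.
\end{theorem}

\begin{proof}
We extend the sign coupling that \cite{ZM} uses for a basis vector. Put $v=FD_1u$. The outer factor $F$ is an isometry, so it suffices to compare $D_2v$ with a uniform unit vector $X$.

Take $X$ independent of $D_1$, and set $(D_2)_{ii}=\operatorname{sign}(X_i)\operatorname{sign}(v_i)$, with $\operatorname{sign}(0)=1$. Then $D_2$ is uniform and independent of $D_1$. The Gaussian representation of $X$ gives $\E|X_i|\ge\sqrt{2/(\pi d)}$, and (D) gives $\E|v_i|\ge1/\sqrt{2d}$. Hence
\[
\E\|X-D_2v\|_2^2=2-2\sum_i\E|X_i|\,\E|v_i|\le2-2/\sqrt\pi .
\]

For $u=(e_x+e_y)/\sqrt2$, the vector $v$ vanishes on one of the two halves $\{i:i\cdot(x+y)=j\}$, $j\in\Ftwo$. Its entries on the other half have modulus $\sqrt{2/d}$. So under any coupling,
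\[
\|X-D_2v\|_2^2\ge2-2\sqrt{2/d}\,\max_j\sum_{i\cdot(x+y)=j}|X_i| .
\]
The right side lies in $[0,2]$ and tends to $2-2/\sqrt\pi$ in probability, by the law of large numbers. Taking square roots and expectations completes the proof.
\end{proof}

\section{Scope and implications}

\subsection{Examples}

The unit sphere of an $r$-dimensional subspace has $\delta_n=1$ for $n<r$ and $\delta_n=0$ afterwards. Thus $N_K(\eps)=r\log(1/\eps)$ for $\eps\le1$. A set of $r$ orthonormal vectors lies in such a sphere, and averaging squared distances gives $\delta_n\ge\sqrt{1-n/r}$ for $n<r$. This proves the first three rows of the table in the introduction.

For the ellipsoid with semiaxes $j^{-\alpha}$ we have $\delta_n=(n+1)^{-\alpha}$ and $N_K(\eps)\le\alpha\eps^{-1/\alpha}$. In the other direction, keeping the first $k$ terms of $N_K$ in Theorem~\ref{thm:lower} gives, for every $K$,
\[
W_K(T_k,R)\ge\frac{\delta_{k-1}}{2e^2}\qquad(1\le k\le d).
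\]
So on the ellipsoid the error is of order $k^{-\alpha}$ throughout this range, which gives the last row. The decay in the number of stages is therefore exponential for one input, but can be polynomial for a set of inputs.

The case of the whole sphere also has a deterministic consequence.

\begin{corollary}
For $d=2^m\ge8$ and $\eps\le1/4$, every matrix in $O(d)$ is within $\eps$, in operator norm, of a product $FD_k\cdots FD_1$ with $D_i\in\D$ and $k\le Cd\log(1/\eps)$. This order is optimal.
\end{corollary}

\begin{proof}
Choose $j\le Cd\log(1/\eps)$ with $W_{S^{d-1}}(T_j,R)\le\eps/5$. The $\eps/2$-neighborhood $\mathcal N$ of the support of $T_j$ has measure at least $3/5$. So $\mathcal N$ meets $X\mathcal N^{-1}$ for every $X\in O(d)$. Thus $X$ is a product of two elements of $\mathcal N$, and $k=2j$ works. Conversely, there are at most $2^{(k+1)d}$ products of length at most $k$. If they form an $\eps$-net, apply Theorem~\ref{thm:lower} to the product nearest to $R$.
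\end{proof}

\subsection{Limits and further questions}

The hypothesis $d\ge8$ is needed. For $d=2$ the stages generate a finite dihedral group. For $d=4$ they preserve the lattice of integer vectors with even coordinate sum, so they again generate a finite group.

We have not determined the best constant in \eqref{eq:main}. We also do not know whether \eqref{eq:main} holds for general Hadamard matrices or for the discrete cosine transform. The lower bound applies to them unchanged. The upper bound would need a substitute for the block-diagonal matrices in $\Dh$.

\appendix
\section{Auxiliary details for the positive theorem}\label{app}

\subsection{Dimension eight}

\begin{proof}[Proof of Lemma~\ref{lem:eight}]
Put $q=I_8-\frac14\one\one^\top$. Let $r_i\in\D_8$ and $r_j'\in q\D_8q$ be the reflections along $e_i$ and $qe_j$. The product $r_j'r_i$ rotates the plane of these vectors by $2\theta$, where $2\cos\theta\in\{3/2,-1/2\}$. Neither number is an algebraic integer, so $\theta/\pi$ is irrational. The closed group generated by these products therefore has every $e_i(qe_j)^\top-(qe_j)e_i^\top$ in its Lie algebra. These matrices span all antisymmetric matrices, so the group is $SO(8)$.

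By (A) and the Peter--Weyl theorem, there is $\gamma>0$ such that, in any unitary representation, each unit vector $v$ with $P_{SO(8)}v=0$ is moved at least $\gamma$ by some $r_j'r_i$. Suppose that a unit vector $v$ is fixed by $\D_8$ and that $P_{O(8)}v=0$. Then $P_{SO(8)}v=P_{SO(8)}P_{\D_8}v=P_{O(8)}v=0$. Hence, for some $j$,
\[
\gamma\le\|r_j'v-v\|\le2\|v-P_{q\D_8q}v\| .
\]
So we may take $\lambda_8=\sqrt{1-\gamma^2/4}$.
\end{proof}

\subsection{Random blocks}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
We may assume $|\Omega|=1$. Write $h=F\,\mathrm{diag}(s)F$, $\Omega'=h\Omega h$ and $\Gamma=hYY^\top h$. A subscript $B$ denotes the principal submatrix on a block. Call $B$ \emph{good} if
\[
|\Omega'_B|^2\ge\frac{b^2}{4d^2}\qquad\text{and}\qquad\|\Gamma_B\|_\op\le\frac{601r}{d}.
\]
Let $B$ be a uniform block of $V$. It is independent of $h$, and it contains any two given points with probability $\mu=\frac{b(b-1)}{d(d-1)}$, where $b^2/(2d^2)\le\mu\le b^2/d^2$. Thus $\E|\Omega_B'|^2=\mu$. Each entry of $\Omega'$ is a quadratic polynomial in the signs:
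\[
\Omega'_{ij}=\sum_{x<y}s_xs_y(F\Omega F)_{xy}(F_{ix}F_{jy}-F_{iy}F_{jx}).
\]
Its second moment is at most $4/d^2$, so $\|(\Omega'_{ij})^2\|_2\le36/d^2$ by (C). By the triangle inequality, $|\Omega_B'|^2$ has $L^2$ norm at most $18\mu$. The Paley--Zygmund inequality now gives the first condition with probability at least $1/1296$.

Next, $\|\Gamma\|_\HS^2=r$. The same expansion shows that each diagonal entry of $\Gamma$ has mean $r/d$ and variance at most $2r/d^2$. Since $b\le8\sqrt r$,
\[
\E\Bigl\|\Gamma_B-\frac rdI\Bigr\|_\HS^2\le\frac{(b^2+2b)r}{d^2}\le\frac{128r^2}{d^2}.
\]
So the second condition fails with probability at most $128/600^2$, and $B$ is good with probability at least $2\kappa$. As $S$ omits at most $\kappa d/b$ blocks on average, it contains at least $\kappa d/b$ good blocks on average.

Let $\Theta'$ agree with $\Omega'$ on the good blocks in $S$ and vanish elsewhere, and put $\Theta=h\Theta'h$. Then $\E|\Theta|^2\ge\kappa b/(4d)$, and $\Theta$ lies in the Lie algebra of $hG_{V,S}h$. Summing over the good blocks in $S$,
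\[
\|\Theta Y\|_\HS^2=\sum_B\operatorname{tr}\bigl(\Omega_B'\Gamma_B(\Omega_B')^\top\bigr)\le\frac{1202r}{d}|\Theta|^2 .
\]
By \eqref{eq:horizontal},
\[
|\Theta|^2=\ip{\Omega}{\Theta}=\ip{\Omega-\widetilde\Omega}{\Theta}\le|\Omega-\widetilde\Omega|\sqrt{1202r/d}\;|\Theta| .
\]
Therefore $\E|\Omega-\widetilde\Omega|^2\ge\frac{d}{1202r}\E|\Theta|^2\ge cb/r$.
\end{proof}

\end{document}
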